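\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hypo}[thm]{Hypothesis}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title[Relative Berry-Ess\'een bound for an AR(1) model]{A uniform relative Berry-Ess\'een bound for the second moment estimator of a long memory AR(1) model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the second moment estimator for an AR(1) process driven by a Gaussian noise whose covariance is regularly varying with index $2H-2$. For $H\in(\frac12,\frac34]$ we approximate both tails of the estimator with a relative error that is uniform over all thresholds in the parameter interval. The error has exactly the order of the skewness of the sample second moment, which is $n^{-1/2}$ for $H<\frac23$, and we give corrections of every order. For all $H\in(\frac12,1)$ we derive explicit equivalents of the upper tail, including the window where Gaussian decay turns into exponential decay. We also find the exact Berry-Ess\'een rate of the normal approximation, which answers a question of Chen, Tian and Li.
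\end{abstract}
\maketitle

\section{Introduction}

Consider the first order autoregressive model
\begin{equation}\label{model}
X_t=\theta X_{t-1}+\xi_t,\quad t\ge1,\qquad X_0=0,\quad 0<\theta<1,
\end{equation}
where $(\xi_t,t\in\Z)$ is a centered stationary Gaussian sequence. The maximum likelihood estimator of $\theta$ was studied in \cite{BCK}. For long memory noise with index $H$, Chen, Tian and Li \cite{CTL} introduced a second moment estimator; see \cite{Lu} for a model with non-zero mean. They bounded its Kolmogorov distance to the normal law by $Cn^{-1/2+\epsilon}$ for $H\in(\frac12,\frac58)$ and by $Cn^{4H-3+\epsilon}$ for $H\in[\frac58,\frac34)$, and left open whether the first bound holds with $\epsilon=0$. Upper bounds without $\epsilon$ were later obtained for the sampled fractional Ornstein-Uhlenbeck process \cite{Tang}. For the standardized quadratic variation of a stationary Gaussian sequence, the optimal rate is its skewness \cite{NV,EV}.

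These results concern absolute errors, so they do not determine tail probabilities smaller than the error. The method of cumulants \cite{SS,ST} gives relative errors in a zone of moderate deviations. At a fixed threshold, logarithmic asymptotics for Gaussian quadratic functionals are given in \cite{BD}. Sharp asymptotics are given in \cite{BGL} for bounded spectral densities, and in \cite{BCS} for the maximum likelihood estimator of the fractional Ornstein-Uhlenbeck process.

In this paper we prove a Berry-Ess\'een bound for the \emph{relative} error that holds for \emph{all} thresholds at once. We work under the following assumption, which is that of \cite{CTL} without the Zygmund and bounded variation conditions.

\begin{hypo}\label{hyp}
The covariance $\rho(k)=\E(\xi_0\xi_k)$ satisfies $\rho(0)=1$ and $\rho(k)=L(|k|)|k|^{2H-2}$ for $k\neq0$, where $H\in(\frac12,1)$ and $L>0$ is slowly varying at infinity.
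\end{hypo}

The stationary solution of the recursion in \eqref{model} has covariance and variance
\[
R(k)=\sum_{i,j\ge0}\theta^{i+j}\rho(k-i+j),\qquad f(\theta)=R(0).
\]
The function $f$ is a power series with positive coefficients and maps $(0,1)$ onto $(1,\infty)$. The estimator of \cite{CTL} is
\[
\tilde\theta_n=f^{-1}(S_n/n),\qquad S_n=\sum_{t=1}^nX_t^2,
\]
and we put $\tilde\theta_n=0$ if $S_n\le n$.

Let $\Gamma_n$ be the covariance matrix of $(X_1,\dots,X_n)$, with eigenvalues $\lambda_n=\lambda_{1,n}\ge\lambda_{2,n}\ge\cdots$, and write $r_j=\lambda_{j,n}/\lambda_n$. The variance and the skewness of $S_n/(2\lambda_n)$ are
\[
N_n=\frac12\sum_{j\ge1}r_j^2,\qquad \kappa_n=N_n^{-3/2}\sum_{j\ge1}r_j^3.
\]
We shall see that $N_n\asymp n^{3-4H}L(n)^{-2}$ for $H<\frac34$, that $N_n\to\infty$ for $H=\frac34$, and that
\begin{equation}\label{orders}
\kappa_n\asymp n^{-1/2}\ \ (H<\tfrac23),\qquad
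\kappa_n=n^{-1/2+o(1)}\ \ (H=\tfrac23),\qquad
\kappa_n\asymp N_n^{-3/2}\ \ (H>\tfrac23).
\end{equation}

Our approximation treats the largest eigenvalue exactly and the others by a saddlepoint. For a threshold $\vartheta\in(0,1)$ put
\[
y=\frac{n(f(\vartheta)-f(\theta))}{2\lambda_n},\qquad
\Lambda_n(t)=-\frac{nf(\theta)}{2\lambda_n}\,t-\frac12\sum_{j\ge2}\log(1-tr_j).
\]
Let $\tau$ maximize $ty-\Lambda_n(t)$ over $t\le1$, and let $s=\Lambda_n''(\tau)^{1/2}$. Let $Z$ be standard normal, with density $\phi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. Define
\begin{align*}
T_n(\vartheta)&=P(\tilde\theta_n>\vartheta),& g(u)&=e^{\tau u}P(Z^2>2u),&&\text{if }\tau\ge0,\\
T_n(\vartheta)&=P(\tilde\theta_n\le\vartheta),& g(u)&=e^{\tau u}P(Z^2\le2u),&&\text{if }\tau<0,
\end{align*}
and
\begin{equation}\label{Adef}
A_{n,m}(\vartheta)=e^{\Lambda_n(\tau)-\tau y}\int_\R g\big(y-\Lambda_n'(\tau)-sx\big)\,\phi_m(x)\,dx.
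\end{equation}
Here $\phi_0=\phi$, and $\phi_m$ is the Edgeworth density of order $m$ (see Section~\ref{prelim}) for the cumulants $\gamma_l=\Lambda_n^{(l)}(\tau)/s^l$. The main result is the following.

\begin{thm}\label{main}
Assume Hypothesis~\ref{hyp} with $H\in(\frac12,\frac34]$. For every integer $m\ge0$ there is a constant $C$ such that, for $n$ large enough,
\begin{equation}\label{mainbound}
\sup_{0<\vartheta<1}\left|\frac{T_n(\vartheta)}{A_{n,m}(\vartheta)}-1\right|\le C\kappa_nN_n^{-m/2}.
\end{equation}
For $m=0$ the left side is also bounded below by $c\kappa_n$ for some $c>0$.
\end{thm}

\begin{rem}
For $m=0$ the relative error has order $n^{-1/2}$ when $H<\frac23$, and order $n^{6H-9/2}L(n)^3$ when $\frac23<H<\frac34$. For every $H<\frac34$ it is smaller than the absolute error bound in \cite{CTL}, and a large $m$ makes it smaller than any prescribed power of $1/n$.
\end{rem}

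Next we make the upper tail explicit. Put $\alpha=2H-1$. Let $\mu_1>\mu_2\ge\cdots$ be the eigenvalues of the operator $K$ on $L^2[0,1]$ with kernel $|x-x'|^{\alpha-1}$. For $k\ge2$ and $x\in\R^{k-1}$ set $x_0=x_k=0$ and $\omega(x)=\max_{0\le i\le k}x_i-\min_{0\le i\le k}x_i$. Define
\[
M_k=\sum_{j\in\Z^{k-1}}\prod_{i=1}^kR(j_i-j_{i-1})\in(0,\infty],\qquad
I_k=\int_{\omega(x)\le1}\omega(x)\prod_{i=1}^k|x_i-x_{i-1}|^{\alpha-1}dx.
\]
Let $M_{k,n}$ be $M_k$ if $k\alpha<1$, the same sum restricted to $\omega(j)\le n$ if $k\alpha=1$, and $0$ if $k\alpha>1$. Let $q_k=I_k/(k\alpha-1)$ if $k\alpha\ne1$ and $q_k=-I_k$ if $k\alpha=1$, and put $q_1=0$. Set
\[
\Psi_n(t)=\sum_{2\le k\le1/\alpha}\frac{nM_{k,n}}{2k\lambda_n^k}\,t^k,\qquad
D(t)=\sum_{k\ge1}\Big(\frac{q_k}{\mu_1^k}-1\Big)\frac{t^k}{2k}.
\]
The series $D$ depends only on $H$ and converges for $|t|<\mu_1/\mu_2$.

\begin{thm}\label{explicit}
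Assume Hypothesis~\ref{hyp}, and let $\vartheta=\vartheta_n$ be any sequence in $(0,1)$. When $H\le\frac34$, put $w=(y-\Psi_n'(1))/\sqrt{N_n}$.
\begin{enumerate}
\item If $H\le\frac34$, $y\ge0$ and $w\to-\infty$, then, with $t\in[0,1)$ the solution of $\Psi_n'(t)=y$,
\[
P(\tilde\theta_n>\vartheta)\sim\frac{e^{\Psi_n(t)-ty+D(t)}}{\sqrt{1-t}}\;e^{N_nt^2/2}\,\bar\Phi(t\sqrt{N_n}).
\]
\item If $H\le\frac34$ and $w$ is bounded below, then
\[
P(\tilde\theta_n>\vartheta)\sim\frac{e^{\Psi_n(1)-y+D(1)}}{\sqrt\pi\,N_n^{1/4}}\int_0^\infty\frac{\phi(u-w)}{\sqrt u}\,du.
\]
\item Let $H>\frac34$, and let $Q=\sum_j\mu_j(Z_j^2-1)/(2\mu_1)$ with independent standard normal $Z_j$. If $y$ is bounded below, then $P(\tilde\theta_n>\vartheta)\sim P(Q>y)$. Both sides are equivalent to $e^{D(1)-y}/\sqrt{\pi y}$ when $y\to\infty$. If $y\to-\infty$, then $P(\tilde\theta_n\le\vartheta)\sim A_{n,0}(\vartheta)$.
\end{enumerate}
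In particular, for every $H\in(\frac12,1)$ and every fixed $\vartheta\in(\theta,1)$,
\begin{equation}\label{fixed}
P(\tilde\theta_n>\vartheta)\sim(\pi y)^{-1/2}\exp\{-y+\Psi_n(1)+D(1)\}.
\end{equation}
\end{thm}

\begin{rem}
Up to subsequences, these cases cover all thresholds $\vartheta_n\ge\theta$. For $H<\frac34$, the change from Gaussian to exponential decay occurs about $\sqrt{N_n}\asymp n^{3/2-2H}/L(n)$ standard deviations above $\theta$. The variable $Q$ is a multiple of a Rosenblatt variable \cite{VT}. For the far lower tail we obtain \eqref{Adef}, but no formula free of $\Lambda_n$.
\end{rem}

We now return to the normal approximation considered in \cite{CTL}. For $H<\frac34$ put $\sigma_H^2=2\sum_{k\in\Z}R(k)^2=2M_2$ and
\begin{gather*}
G_n=\frac{f'(\theta)\sqrt n(\tilde\theta_n-\theta)}{\sigma_H},\qquad
v_n^2=\frac{\operatorname{Var}S_n}{n\sigma_H^2},\qquad
\beta=\frac{\sigma_Hf''(\theta)}{2f'(\theta)^2},\\
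b=\frac1{\sigma_H}\sum_{t\ge1}\big(f(\theta)-\E X_t^2\big),\qquad
\delta_n=\frac{2n^{4H-3}L(n)^2}{(1-\theta)^4\sigma_H^2(2H-1)(3-4H)}.
\end{gather*}

\begin{thm}\label{BE}
Assume Hypothesis~\ref{hyp} with $H\in(\frac12,\frac34)$.
\begin{enumerate}
\item Uniformly in $z\in\R$,
\begin{equation}\label{edge}
P(G_n\le z)=\Phi(z)+\phi(z)\Big[\frac{\delta_nz}2+\frac{b+\beta z^2}{\sqrt n}+\frac{\kappa_n(1-z^2)}6\Big]+o(\delta_n+n^{-1/2}).
\end{equation}
Consequently,
\[
\sup_{z\in\R}|P(G_n\le z)-\Phi(z)|\asymp n^{-1/2}+n^{4H-3}L(n)^2.
\]
\item Uniformly in $0\le z\le\sqrt{N_n}/5$,
\begin{equation}\label{cramerG}
\log\frac{P(\pm G_n>z)}{\bar\Phi(z/v_n)}=\pm\Big(\frac{\kappa_n}6-\frac\beta{\sqrt n}\Big)z^3+O\Big(\kappa_n\Big(1+z+\frac{z^4}{\sqrt{N_n}}\Big)\Big).
\end{equation}
Both ratios $P(\pm G_n>z)/\bar\Phi(z)$ tend to $1$ uniformly on $[0,z_n]$ if $\kappa_nz_n^3\to0$. This condition is also necessary when $4M_3\ne3\beta\sigma_H^3$, and in particular when $H>\frac23$.
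\end{enumerate}
\end{thm}

Part (1) answers the question in \cite[Remark 1.7]{CTL}: for $H<\frac58$ the rate is exactly $n^{-1/2}$. The upper bound in (1) is the analogue for \eqref{model} of \cite[Theorem 1.1]{Tang}.

\begin{ex}\label{fgn}
For the fractional Gaussian noise, $\lambda_n$ can be eliminated from \eqref{fixed}. Fix $\vartheta\in(\theta,1)$ and put $\Delta=f(\vartheta)-f(\theta)$ and $\ell=\mu_1H(2H-1)/(1-\theta)^2$. By Lemma~\ref{fgnlem} below,
\[
P(\tilde\theta_n>\vartheta)\sim e^{D(1)}\sqrt{\frac{2\ell}{\pi\Delta}}\;n^{H-1}
\exp\Big\{-\frac{\Delta}{2\ell}\,n^{2-2H}+\sum_{2\le k\le1/\alpha}\frac{M_{k,n}}{2k\ell^k}\,n^{1-k\alpha}\Big\}.
\]
As $H$ decreases, a new term enters the exponent at each of $H=\frac34,\frac23,\frac58,\dots$
\end{ex}

The proofs use Cram\'er's change of measure and Daniels' saddlepoint \cite{Daniels}. Isolating the largest eigenvalue is Zolotarev's device for the far tail of a fixed quadratic form \cite{Zol}. We combine them in one estimate, uniform in the tilt (Proposition~\ref{key}), and supply the trace asymptotics that evaluate it (Lemma~\ref{traces}).

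Below, $C$ and $c$ denote positive constants that do not depend on $n$ or on the threshold.

\section{Preliminary}\label{prelim}

We use the uniform convergence theorem, Potter's bounds and Karamata's theorem \cite[Chapter 1]{BGT} in the following form.

\begin{thm}\label{RV}
Let $U$ be a positive even sequence, regularly varying with index $\alpha-1\in(-1,0)$. Then $U(\lfloor nx\rfloor)/U(n)\to x^{\alpha-1}$ locally uniformly on $(0,\infty)$, and $\sum_{|k|\le n}U(k)\sim2nU(n)/\alpha$. Moreover, for every $\eta>0$,
\[
\frac{U(k)}{U(l)}\le C_\eta\max_\pm\Big(\frac{1+|k|}{1+|l|}\Big)^{\alpha-1\pm\eta},\qquad k,l\in\Z.
\]
\end{thm}

\begin{lem}\label{Klem}
The operator $K$ is compact, $\mu_j>0$ for all $j$, and $\mu_1$ is simple. For $k\ge2$,
\[
\sum_j\mu_j^k=\int_{[0,1]^k}|x_1-x_2|^{\alpha-1}\cdots|x_k-x_1|^{\alpha-1}dx\in(0,\infty].
\]
\end{lem}

\begin{proof}
Let $K_\eta$ have kernel $(|x-x'|+\eta)^{\alpha-1}=c\int_0^\infty e^{-v(|x-x'|+\eta)}v^{-\alpha}dv$. Each kernel $e^{-v|x-x'|}$ is strictly positive definite. Hence $K_\eta$ is positive and injective, and it increases as $\eta\downarrow0$. Schur's test gives $\|K-K_\eta\|\le C\eta^\alpha$. Thus $K$ is compact, positive and injective, and the eigenvalues of $K_\eta$ increase to those of $K$. The trace formula holds for the Hilbert-Schmidt operators $K_\eta$, and passes to $K$ by monotone convergence. The top eigenvalue of a compact positive operator with a strictly positive kernel is simple \cite[Theorem XIII.43]{RS}.
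\end{proof}

Given numbers $\gamma_3,\gamma_4,\dots$, take the Taylor polynomial of degree $m$ in $v$ of
\[
\exp\Big\{-\frac{u^2}2+\sum_{l=1}^m\frac{\gamma_{l+2}(iu)^{l+2}}{(l+2)!}v^l\Big\}
\]
and evaluate it at $v=1$. The Edgeworth density $\phi_m$ is the function with this Fourier transform. For example, $\phi_1(x)=\phi(x)(1+\gamma_3(x^3-3x)/6)$.

We need the classical local Edgeworth expansion, with uniform constants, for finite sums
\begin{equation}\label{W}
W=\sum_je_j(Z_j^2-1),\qquad e_j\ge0,\quad 2\sum_je_j^2=1.
\end{equation}
Put $\eps=\max_je_j$ and $\kappa=\E W^3=8\sum_je_j^3$. Note that $\kappa\le4\eps$.

\begin{lem}\label{local}
For each $m\ge0$ there are $\eps_m,C_m>0$, depending only on $m$, with the following property. If $\eps\le\eps_m$, the density $p$ of $W$ and the function $\phi_m$ formed with the cumulants of $W$ satisfy
\[
|p(x)-\phi_m(x)|\le\frac{C_m\kappa\eps^m}{1+x^2},\qquad x\in\R.
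\]
\end{lem}

\begin{proof}
Let $\chi(u)=-\sum_j[iue_j+\frac12\log(1-2iue_j)]$, so that $\E e^{iuW}=e^{\chi(u)}$. On $\R$ we have $|\chi''|\le1$ and $|\chi^{(l)}|\le C_l\kappa\eps^{l-3}$ for $l\ge3$. For $0\le v\le1$ put
\[
\psi(v,u)=u^2\int_0^1(1-a)\chi''(avu)\,da,
\]
which equals $v^{-2}\chi(vu)$ when $v>0$. For $0\le l\le2$ and $1\le k\le m+1$,
\[
|\partial_u^l\psi|\le C(1+|u|)^2,\qquad|\partial_u^l\partial_v^k\psi|\le C\kappa\eps^{k-1}(1+|u|)^{k+2}.
\]
By concavity of the logarithm and $ve_j\le\eps_m$,
\[
\operatorname{Re}\psi=-\frac1{4v^2}\sum_j\log(1+4v^2u^2e_j^2)\le-\frac1{8\eps_m^2}\log(1+4u^2\eps_m^2).
\]
The Taylor polynomial of degree $m$ of $v\mapsto e^{\psi(v,u)}$, evaluated at $1$, is $\hat\phi_m(u)$. Taylor's formula and $\kappa\le4\eps$ therefore give, for $l\le2$,
\[
\big|\partial_u^l\big(e^{\chi(u)}-\hat\phi_m(u)\big)\big|\le C\kappa\eps^m(1+|u|)^{3m+7}(1+4u^2\eps_m^2)^{-1/(8\eps_m^2)}.
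\]
Choose $\eps_m$ so that the right side is integrable, and apply Fourier inversion with $l=0$ and $l=2$.
\end{proof}

Finally, put $\Upsilon(x)=e^{x^2/2}\bar\Phi(x)=\int_0^\infty e^{-xv}\phi(v)\,dv$. The usual bounds on Mills' ratio give
\begin{equation}\label{mills}
\Upsilon(x)\asymp\frac1{1+|x|},\qquad|(\log\Upsilon)'(x)|\le\frac C{1+|x|},\qquad x\ge-1.
\end{equation}
We also have $P(Z^2>2u)\sim e^{-u}/\sqrt{\pi u}$ as $u\to\infty$, and
\begin{equation}\label{chi}
P(Z^2>2u)\asymp\frac{e^{-u}}{\sqrt{1+u}},\qquad P(Z^2\le2u)\asymp\min(1,\sqrt u),\qquad u>0.
\end{equation}

\section{The Spectrum of the Covariance Matrix}

Put $a_n=n^\alpha L(n)/(1-\theta)^2$ and $\bar\Gamma_n=(R(i-j))_{1\le i,j\le n}$. For Toeplitz matrices, the eigenvalue limits in the next lemma and the spectral gap appear in \cite[Theorem 2.3]{MNT}.

\begin{lem}\label{eig}
For fixed $j,k\ge1$ we have $\lambda_{j,n}/a_n\to\mu_j$ and $0\le\tr\bar\Gamma_n^k-\tr\Gamma_n^k\le Ca_n^{k-1}$.
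\end{lem}

\begin{proof}
Theorem~\ref{RV} gives $\rho(k+l)\le C(1+|l|)\rho(k)$. By dominated convergence, $nR(n)\sim a_n$. Thus Theorem~\ref{RV} applies to $R$, and $\|\bar\Gamma_n\|\le Ca_n$.

The entry $\Gamma_n(i,j)$ is the sum of $\theta^{l+l'}\rho(i-j-l+l')$ over $0\le l<i$ and $0\le l'<j$. Fix $\varrho\in(\theta,1)$. Bounding the omitted terms and using $\rho\le R$, we get
\begin{equation}\label{entry}
0\le R(i-j)-\Gamma_n(i,j)\le C(\varrho^i+\varrho^j)R(i-j).
\end{equation}
All entries are positive, so expanding the traces yields
\[
0\le\tr\bar\Gamma_n^k-\tr\Gamma_n^k\le C\sum_{i=1}^n\varrho^i(\bar\Gamma_n^k)(i,i)\le CR(0)\|\bar\Gamma_n\|^{k-1}\le Ca_n^{k-1}.
\]

The matrix $\Gamma_n/a_n$ has the same non-zero eigenvalues as the operator on $L^2[0,1]$ with kernel $n\Gamma_n(\lceil nx\rceil,\lceil nx'\rceil)/a_n$. On $|x-x'|>\eta$ this kernel converges boundedly almost everywhere to $|x-x'|^{\alpha-1}$, by \eqref{entry}. Hence that part converges in Hilbert-Schmidt norm. By Schur's test, the remaining part has norm at most $a_n^{-1}\sum_{|l|\le\eta n+1}R(l)$, which tends to $2\eta^\alpha/\alpha$. The corresponding part of $K$ has norm at most $2\eta^\alpha/\alpha$. So the operators converge to $K$ in norm, and their eigenvalues converge.
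\end{proof}

Second order terms for the trace of a product of two ARFIMA covariance matrices were found in \cite{LP}. We need such a term for every power, under regular variation alone.

\begin{lem}\label{traces}
For every $k\ge2$, the numbers $I_k$ and $M_{k,n}$ are finite, and
\[
\tr\Gamma_n^k=nM_{k,n}+(q_k+o(1))a_n^k.
\]
If $k\alpha>1$, then $q_k=\sum_j\mu_j^k$. If $k\alpha=1$, then $M_{k,n}=n^{o(1)}$ and $nM_{k,n}/a_n^k\to\infty$.
\end{lem}

\begin{proof}
By Lemma~\ref{eig} we may replace $\Gamma_n$ by $\bar\Gamma_n$. Regard $j\in\Z^{k-1}$ as a closed path with $k$ steps and weight $\pi(j)=\prod_iR(j_i-j_{i-1})$. Let $\nu_n$ be the measure on $[0,\infty)$ that puts mass $na_n^{-k}\pi(j)$ at $\omega(j)/n$ for each $j$. A path has $(n-\omega(j))_+$ translates inside $\{1,\dots,n\}$, so
\begin{equation}\label{nu}
a_n^{-k}\tr\bar\Gamma_n^k=\int(1-u)_+\,\nu_n(du).
\end{equation}

First, let $l\ge1$ be an integer. A path with $l\le\omega(j)<2l$ has a step of length at least $l/k$. It is determined by its other $k-1$ steps, all shorter than $2l$. Hence
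\begin{equation}\label{shell}
\sum_{l\le\omega(j)<2l}\pi(j)\le CR(l)\Big(\sum_{|i|<2l}R(i)\Big)^{k-1}\le C\frac{a_l^k}l.
\end{equation}
Summing over dyadic $l$ gives $M_k<\infty$ if $k\alpha<1$, and $M_{k,n}=n^{o(1)}$ if $k\alpha=1$. By Potter's bounds, for every $\eta>0$,
\begin{equation}\label{shell2}
\nu_n\big([l/n,2l/n)\big)\le C_\eta\max_\pm(l/n)^{k\alpha-1\pm\eta}.
\end{equation}

Second, let $\nu$ be the image of $\prod_i|x_i-x_{i-1}|^{\alpha-1}dx$ under $\omega$. The argument for \eqref{shell} shows that $\nu$ is locally finite on $(0,\infty)$. By scaling, it has a density proportional to $u^{k\alpha-2}$. Thus $I_k<\infty$ and $\nu(du)=k\alpha I_ku^{k\alpha-2}du$.

We claim that $\nu_n\to\nu$ vaguely on $(0,\infty)$. Consider the paths with $\eta\le\omega(j)/n\le1/\eta$, and let $\eta'<\eta/k$. Those with a step of length at most $\eta'n$ have total mass at most
\[
C_\eta\,na_n^{-k}R(n)\,a_n^{k-2}\sum_{|i|\le\eta'n}R(i)\le C_\eta(\eta')^\alpha+o(1).
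\]
The same bound holds for the integral. For the other paths, the uniform convergence in Theorem~\ref{RV} turns the sum into a convergent Riemann sum. Letting $\eta'\to0$ proves the claim.

Third, we integrate. In each of the following cases, \eqref{shell2} makes the contributions of $(0,\eta)$ and $(1/\eta,\infty)$ uniformly small as $\eta\to0$.
\begin{itemize}
\item If $k\alpha<1$, then \eqref{nu} equals $na_n^{-k}M_k-\int\min(u,1)\,\nu_n(du)$. The integral tends to $I_k/(1-k\alpha)$.
\item If $k\alpha=1$, then \eqref{nu} equals $na_n^{-k}M_{k,n}-\int_{[0,1]}u\,\nu_n(du)$. The integral tends to $I_k$. Also $na_n^{-k}M_{k,n}=\nu_n([0,1])\to\infty$, since $\nu((0,1))=\infty$.
\item If $k\alpha>1$, then $\nu_n(\{0\})\to0$, and \eqref{nu} tends to $\int(1-u)_+\nu(du)=I_k/(k\alpha-1)$. This is the integral in Lemma~\ref{Klem}.\qedhere
\end{itemize}
\end{proof}

The cases $k=2,3$, together with $\lambda_n\sim\mu_1a_n$, give the orders of $N_n$ stated in the introduction and \eqref{orders}. They also show that $N_n$ is bounded for $H>\frac34$. For $H<\frac34$, using $I_2=1/\alpha$ and $\tr\Gamma_n^3\le nM_3$, they give
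\begin{equation}\label{var}
v_n^2=1-\delta_n(1+o(1)),\qquad\delta_n\asymp N_n^{-1},\qquad\sqrt n\,\kappa_n\to8M_3/\sigma_H^3\in(0,\infty],
\end{equation}
with $M_3=\infty$ when $H>\frac23$.

\begin{lem}\label{det}
We have $\Lambda_n-\Psi_n\to D$, with all derivatives, locally uniformly on the complex disc $|t|<\mu_1/\mu_2$. If $H\le\frac34$, then $\Lambda_n''(t)\sim\Psi_n''(t)\sim N_n$ uniformly on $[0,1]$.
\end{lem}

\begin{proof}
For $|t|<1/r_2$,
\[
\Lambda_n(t)=\Big(\frac{\tr\Gamma_n-nf(\theta)}{\lambda_n}-1\Big)\frac t2+\sum_{k\ge2}\Big(\frac{\tr\Gamma_n^k}{\lambda_n^k}-1\Big)\frac{t^k}{2k}.
\]
By Lemmas~\ref{eig} and \ref{traces}, each coefficient of $\Lambda_n-\Psi_n$ tends to that of $D$. For $k\ge k_0=\lfloor1/\alpha\rfloor+1$ the bracket equals $\sum_{j\ge2}r_j^k\le Cr_2^{k-k_0}$, and $r_2\to\mu_2/\mu_1$. Dominated convergence and Cauchy's formula prove the first assertion.

If $H\le\frac34$, then $\Psi_n''(0)=N_n+O(1)\to\infty$. The coefficients of $\Psi_n$ of degree $k\ge3$ are at most $N_nn^{o(1)}\lambda_n^{2-k}=o(N_n)$. This proves the second assertion.
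\end{proof}

\begin{lem}\label{fgnlem}
For the fractional Gaussian noise, $\lambda_n=\ell n^\alpha(1+O(1/n))$, with $\ell$ as in Example~\ref{fgn}.
\end{lem}

\begin{proof}
Identify $\R^n$ with the step functions of mesh $1/n$ in $L^2[0,1]$, and let $\Pi$ be the orthogonal projection onto them. Let $\mathsf S$ be the right shift by $1/n$ and $\mathsf V=\sum_{j\ge0}\theta^j\mathsf S^j$. Since $\rho(i-j)=H\alpha\int_{i-1}^i\int_{j-1}^j|u-v|^{\alpha-1}du\,dv$, we have
\[
\Gamma_n=H\alpha\,n^\alpha\,\mathsf V\Pi K\Pi\mathsf V^*.
\]
The bound $\|\mathsf V\|\le(1-\theta)^{-1}$ gives $\lambda_n\le\ell n^\alpha$.

Let $h\ge0$ be the unit eigenfunction of $K$ for $\mu_1$. It is bounded, by repeated use of Young's inequality in $h=\mu_1^{-1}Kh$. By Riesz's rearrangement inequality \cite[Theorem 3.7]{LL}, its symmetric decreasing rearrangement about $\frac12$ also maximizes $\langle Kh,h\rangle$. As $\mu_1$ is simple, $h$ equals this rearrangement, and so has bounded variation. Therefore $\|\mathsf S^j\Pi h-h\|_{L^1}\le C(1+j)/n$, whence $\langle\mathsf V\Pi h,h\rangle=(1-\theta)^{-1}+O(1/n)$. Since $K\ge\mu_1h\otimes h$,
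\[
\lambda_n\ge H\alpha\,n^\alpha\mu_1\langle\mathsf V\Pi h,h\rangle^2=\ell n^\alpha(1+O(1/n)).\qedhere
\]
\end{proof}

Replacing $\lambda_n$ by $\ell n^\alpha$ thus changes the exponent in \eqref{fixed} by $o(1)$, which gives Example~\ref{fgn}.

\section{Proofs of the Uniform Relative Bound and the Tail Asymptotics}

Take $n$ so large that $c\le r_2\le1-c$. Diagonalizing $\Gamma_n$, we have in law
\[
\frac{S_n-nf(\theta)}{2\lambda_n}=\frac{Z_1^2}2+B_n,\qquad B_n=\frac12\sum_{j\ge2}r_jZ_j^2-\frac{nf(\theta)}{2\lambda_n},\qquad\E e^{tB_n}=e^{\Lambda_n(t)}.
\]
Thus $P(\tilde\theta_n>\vartheta)=P(Z_1^2/2+B_n>y)$. The function $\Lambda_n$ is strictly convex, and $\Lambda_n'(-\infty)=-nf(\theta)/(2\lambda_n)<y$. Hence $\tau$ is well defined. Either $\Lambda_n'(\tau)=y$, or $\tau=1$ and $y>\Lambda_n'(1)$.

For $t\le1$ put $x_j=r_j/(1-tr_j)$ and
\[
s(t)^2=\Lambda_n''(t)=\frac12\sum_{j\ge2}x_j^2,\qquad\eps(t)=\frac{x_2}{2s(t)},\qquad\kappa(t)=s(t)^{-3}\sum_{j\ge2}x_j^3.
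\]
Under the probability with density $e^{tB_n-\Lambda_n(t)}$, the $Z_j$, $j\ge2$, are independent centered normal variables with variances $(1-tr_j)^{-1}$. So $B_n$ has the law of $\Lambda_n'(t)+s(t)W$, where $W$ is of the form \eqref{W} with $\eps=\eps(t)$ and $\kappa=\kappa(t)$.

\begin{prop}\label{key}
Let $t\le1$, $s=s(t)$ and $d=y-\Lambda_n'(t)$. Define $T_n$, $g$ and $A_{n,m}$ with $t$ in place of $\tau$. Suppose that $\eps(t)\le\eps_m$ and $s(1+\max(-t,0))\ge1$. Suppose also that either $d=0$, or $t=1$ and $d\ge-w_0s$ for some $w_0\ge0$. Then
\[
|T_n-A_{n,m}|\le C\kappa(t)\eps(t)^mA_{n,0},
\]
where $C$ depends only on $m$ and $w_0$.
\end{prop}

\begin{proof}
Conditioning on $B_n$ and changing the measure, we obtain
\[
T_n=e^{\Lambda_n(t)-ty}\,\E\,g(d-sW).
\]
By Lemma~\ref{local}, it suffices to prove
\begin{equation}\label{compare}
\int_\R\frac{g(d-sx)}{1+x^2}\,dx\le C\int_\R g(d-sx)\phi(x)\,dx.
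\end{equation}

Suppose first that $d=0$. We claim that, with an absolute constant,
\begin{equation}\label{mono}
g(u')\le Cg(u)\qquad\text{if }|u'|\ge|u|\ge s\text{ and }uu'>0.
\end{equation}
If $0\le t\le1$, then $g(u)=e^{tu}$ for $u<0$, and $g(u)\asymp e^{-(1-t)u}(1+u)^{-1/2}$ for $u>0$ by \eqref{chi}. So \eqref{mono} holds.

If $t<0$, then $g(u)=0$ for $u<0$, and $g(u)\asymp e^{-|t|u}\min(1,\sqrt u)$ for $u>0$. Let $u'\ge u\ge s\ge1/(1+|t|)$. For $|t|\le1$ we have $u\ge\frac12$, and \eqref{mono} is clear. For $|t|>1$ it follows from
\[
\frac{\min(1,\sqrt{u'})}{\min(1,\sqrt u)}\le\sqrt{u'/u}\le\sqrt{1+2|t|(u'-u)}\le e^{|t|(u'-u)}.
\]
By \eqref{mono}, the part $|x|>2$ of the left side of \eqref{compare} is at most $C\int_{1\le|x|\le2}g(-sx)\,dx$. Since $\phi\ge c$ on $[-2,2]$, this proves \eqref{compare}.

Suppose next that $t=1$ and $d\ge-w_0s$. Then $s\ge1$, and $g(u)\le C|u|^{-1/2}$ on $\R$. The left side of \eqref{compare} is at most
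\[
\frac C{\sqrt s}\int_\R\frac{|d/s-x|^{-1/2}}{1+x^2}\,dx\le\frac C{\sqrt{s+|d|}}.
\]
For $-w_0-1\le x\le-w_0$ we have $0\le d-sx\le|d|+(w_0+1)s$. By \eqref{chi}, this interval contributes at least $c/\sqrt{s+|d|}$ to the integral on the right side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We verify the assumptions of Proposition~\ref{key} uniformly in $t\le1$. Note that $s(0)^2=N_n-\frac12\to\infty$.

For $0\le t\le1$ we have $r_j\le x_j\le Cr_j$ for $j\ge2$. Hence $s(t)\ge s(0)$ and
\begin{equation}\label{unif}
\eps(t)\le CN_n^{-1/2},\qquad\kappa(t)\le C\kappa_n.
\end{equation}
For $t<0$ we have $s(t)(1+|t|r_2)\ge s(0)$. This gives $s(t)(1+|t|)\ge1$ and the first bound in \eqref{unif}. Since $dx_j/dt=x_j^2$, the Cauchy-Schwarz inequality gives
\[
\frac d{dt}\log\kappa(t)=3\,\frac{\sum x_j^4}{\sum x_j^3}-3\,\frac{\sum x_j^3}{\sum x_j^2}\ge0.
\]
So $\kappa(t)\le\kappa(0)$, and the second bound in \eqref{unif} holds as well.

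Proposition~\ref{key} with $t=\tau$ and $w_0=0$ now yields $|T_n-A_{n,m}|\le C\kappa_nN_n^{-m/2}A_{n,0}$ for all $\vartheta$. As $\kappa_n\to0$, this bound and its case $m=0$ show that $A_{n,m}/A_{n,0}\to1$ uniformly. This proves \eqref{mainbound}.

For the lower bound, choose $\vartheta$ so that $y=\Lambda_n'(0)$. This is possible for large $n$ because $\Lambda_n'(0)\to-\frac12$ and $\lambda_n/n\to0$. Then $\tau=0$, and $g(-sx)\to\mathbf 1_{\{x>0\}}$ boundedly for $x\ne0$. Hence $A_{n,0}\to\frac12$ and
\[
\frac{A_{n,1}-A_{n,0}}{\kappa(0)}\to\frac16\int_0^\infty(x^3-3x)\phi(x)\,dx=-\frac{\phi(0)}6.
\]
Finally, $T_n-A_{n,1}=o(\kappa_n)$, and $\kappa(0)\ge c\kappa_n$ because $r_2\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{explicit}]
(1) By Lemma~\ref{det}, $\Lambda_n'(0)<y<\Lambda_n'(1)$ for large $n$, so $0<\tau<1$. The same lemma gives $\Lambda_n'(t)-y=O(1)$, and then
\[
\tau-t=O(1/N_n),\qquad s\sim\sqrt{N_n},\qquad(1-\tau)s\sim(1-t)\sqrt{N_n}\sim-w\to\infty.
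\]
Expanding at $\tau$, we get
\[
\Lambda_n(\tau)-\tau y=\Lambda_n(t)-ty+O(1/N_n)=\Psi_n(t)-ty+D(t)+o(1).
\]
Let $U=Z_1^2/2$ be independent of $Z$. Tilting the law of $U$ by $e^{\tau U}$ gives
\[
\E\,g(sZ)=\E\big[e^{\tau sZ};\,U>sZ\big]=\frac{\E[e^{-\tau sV};\,V>0]}{\sqrt{1-\tau}},\qquad V=\frac U{(1-\tau)s}-Z.
\]
The density of $V$ tends to $\phi$ both uniformly and in $L^1$. The last expectation is therefore $\Upsilon(\tau s)+o(1/(1+\tau s))$. By \eqref{mills} this is equivalent to $\Upsilon(t\sqrt{N_n})$. Theorem~\ref{main} with $m=0$ now gives (1).

(2) Take $t=1$, $s=s(1)$ and $w'=(y-\Lambda_n'(1))/s$. By Lemma~\ref{det}, $s\sim\sqrt{N_n}$ and $w'=w(1+o(1))+o(1)$. Proposition~\ref{key} and \eqref{unif} give
\[
P(\tilde\theta_n>\vartheta)\sim e^{\Psi_n(1)-y+D(1)}\int_\R g(su)\phi(u-w')\,du,\qquad g(u)=e^uP(Z^2>2u).
\]
As $s\to\infty$, the function $\sqrt{\pi s|u|}\,g(su)$ stays bounded, and it tends to $\mathbf 1_{\{u>0\}}$ uniformly on $|u|\ge\eta$ for each $\eta\in(0,1)$. Moreover,
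\[
\int_\R\frac{\phi(u-w')}{\sqrt{|u|}}\,du\le\frac C{\sqrt{1+|w'|}},\qquad
\int_{|u|<\eta}\frac{\phi(u-w')}{\sqrt{|u|}}\,du\le\frac{C\sqrt\eta}{\sqrt{1+|w'|}}.
\]
Put $J(w)=\int_0^\infty u^{-1/2}\phi(u-w)\,du$. It follows that
\[
\sqrt{\pi s}\int_\R g(su)\phi(u-w')\,du=J(w')+o\big((1+|w'|)^{-1/2}\big).
\]
The function $J$ is positive and continuous, and $J(w)\sim w^{-1/2}$ as $w\to\infty$. So the right side is equivalent to $J(w)$, which proves (2).

(3) Here $\Psi_n=0$. By Lemma~\ref{traces}, $e^{D(t)}$ is the moment generating function of $B=Q-Z_1^2/2$. By Lemma~\ref{det}, $B_n\to B$ in law, and $\E e^{t_0B_n}$ is bounded for some $t_0>1$. The function $P(Q>y)$ is positive and continuous, so the claim follows for bounded $y$.

Let $y\to\infty$, and write $F(u)=P(Z^2>2u)$. Then $F(y-x)/F(y)\to e^x$ locally uniformly in $x$. By \eqref{chi}, this ratio is at most $C(1+x_+)^{1/2}e^{x_+}$. Uniform integrability gives
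\[
\frac{P(\tilde\theta_n>\vartheta)}{F(y)}=\E\,\frac{F(y-B_n)}{F(y)}\to\E e^B=e^{D(1)}.
\]
The same argument applies to $P(Q>y)$. Passing to subsequences covers every $y$ that is bounded below.

Let $y\to-\infty$. For $t<0$ we have $\Lambda_n'(t)\ge\Lambda_n'(0)-|t|\Lambda_n''(0)\ge-C(1+|t|)$, so $\tau\to-\infty$. Since every $\mu_j$ is positive, $|\tau|r_j/(1+|\tau|r_j)\to1$ for each $j$. Hence $|\tau|s\to\infty$, and $\kappa(\tau)\le4\eps(\tau)\le2/(|\tau|s)\to0$. Proposition~\ref{key} completes the proof of (3).

Finally, fix $\vartheta>\theta$, so that $y\asymp n/\lambda_n\to\infty$. For $H>\frac34$, \eqref{fixed} is contained in (3). For $H\le\frac34$ we have $\Psi_n'(1)\sim N_n=n^{1+o(1)}/\lambda_n^2=o(y)$. Thus $w\sim y/\sqrt{N_n}\to\infty$, and \eqref{fixed} follows from (2).
\end{proof}

\section{The Berry-Ess\'een Bound for the Normal Approximation}

The next lemma is a form of Cram\'er's theorem; compare \cite{SS}. We include the proof because we need an error term proportional to $\kappa$.

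\begin{lem}\label{cramer}
Let $W$ be as in \eqref{W}, with $\eps$ below a suitable absolute constant. For $-1\le x\le1/(9\eps)$,
\[
\log\frac{P(\pm W>x)}{\bar\Phi(x)}=\pm\frac{\kappa x^3}6+O\big(\kappa(1+|x|+\eps x^4)\big).
\]
\end{lem}

\begin{proof}
For $-1\le x\le0$ this follows from Lemma~\ref{local} with $m=0$. Let $x>0$ and $F(h)=\log\E e^{\pm hW}$. For $0\le h\le1/(4\eps)$ we have $\frac12\le1\mp2he_j\le\frac32$. Hence $\frac49\le F''\le4$, $|F'''|\le C\kappa$ and $|F^{(4)}|\le C\kappa\eps$. So $F'(h)=x$ has a solution $h\asymp x$ in this interval.

Put $s^2=F''(h)$. Taylor's formula and $\kappa\le4\eps$ give $h=x+O(\kappa x^2)$, $hs=x+O(\kappa x^2)$ and
\[
F(h)-hx=-\frac{x^2}2\pm\frac{\kappa x^3}6+O(\kappa\eps x^4).
\]
After tilting by $e^{\pm hW}$, the variable $(\pm W-x)/s$ is, up to sign, of the form \eqref{W} with weights at most $3e_j$. Let $p_h$ be its density. By Lemma~\ref{local} and \eqref{mills},
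\[
P(\pm W>x)=e^{F(h)-hx}\int_0^\infty e^{-hsv}p_h(v)\,dv=e^{F(h)-hx}\,\Upsilon(hs)(1+O(\kappa)).
\]
Since $hs\asymp x$, \eqref{mills} also gives $\log\Upsilon(hs)=\log\Upsilon(x)+O(\kappa x)$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{BE}]
The variable $W=(S_n-\E S_n)/(\sigma_Hv_n\sqrt n)$ is of the form \eqref{W}, with $\kappa=\kappa_n$ and $\eps=1/(2\sqrt{N_n})$. By \eqref{entry}, $b_n=(nf(\theta)-\E S_n)/\sigma_H$ tends to $b\in(0,\infty)$. Note that $N_n=o(n)$. For $|z|\le\sqrt{N_n}$, we have $\{G_n\le z\}=\{W\le x(z)\}$, where Taylor's formula for $f$ gives
\begin{equation}\label{xz}
x(z)=\frac1{v_n}\Big(z+\frac{b_n+\beta z^2}{\sqrt n}+O\Big(\frac{|z|^3}n\Big)\Big).
\end{equation}

(1) Integrating Lemma~\ref{local} with $m=1$ gives, uniformly in $x$,
\[
P(W\le x)=\Phi(x)+\frac{\kappa_n}6(1-x^2)\phi(x)+o(\kappa_n).
\]
By \eqref{orders} and \eqref{var}, $\kappa_n=O(\delta_n+n^{-1/2})$. For $|z|\le\log n$, \eqref{var} and \eqref{xz} give
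\[
x(z)-z=\frac{\delta_nz}2+\frac{b+\beta z^2}{\sqrt n}+o(\delta_n+n^{-1/2})(1+|z|^3),
\]
which is $O(n^{-c})$. A first order expansion at $z$ proves \eqref{edge} in this range. For $|z|\ge\log n$, the normal tail and the correction term are $o(n^{-1/2})$, so \eqref{edge} extends by monotonicity.

The upper bound on the Kolmogorov distance follows at once. For the lower bound take $z=1$, where the bracket equals $\delta_n/2+(b+\beta)/\sqrt n$ with $b,\beta>0$.

(2) We have $P(\pm G_n>z)=P(\pm W>x)$ with $x=\pm x(\pm z)$. For $0\le z\le\sqrt{N_n}/5$, \eqref{xz} gives $x=z(1+o(1))+o(1)$, so Lemma~\ref{cramer} applies. Using \eqref{mills}, $v_n=1+O(1/N_n)$ and $z^2\le N_n$, we find
\begin{align*}
\log\frac{\bar\Phi(x)}{\bar\Phi(z/v_n)}&=\mp\frac{\beta z^3}{\sqrt n}+O\Big(\frac{1+z}{\sqrt n}+\frac{z^4}n\Big),\\
x^3&=z^3+O\Big(1+z+\frac{z^4}{\sqrt n}\Big).
\end{align*}
Since $n^{-1/2}\le C\kappa_n$ and $N_n\le n$, this proves \eqref{cramerG}.

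Note that $\kappa_n\ge N_n^{-3/2}$. If $\kappa_nz_n^3\to0$, then $z_n=o(\sqrt{N_n})$. Uniformly on $[0,z_n]$, the right side of \eqref{cramerG} then tends to $0$ and $\bar\Phi(z/v_n)/\bar\Phi(z)\to1$. This proves sufficiency.

If $\kappa_nz_n^3\not\to0$, then along a subsequence $z=\eta\kappa_n^{-1/3}$ lies in $[0,z_n]$ for every small $\eta>0$, and $z\le\eta\sqrt{N_n}$. Subtracting the two cases of \eqref{cramerG} and using \eqref{var}, we obtain
\[
\log\frac{P(G_n>z)}{P(-G_n>z)}=\frac{\eta^3}3\Big(1-\frac{3\beta\sigma_H^3}{4M_3}\Big)+O(\eta^4)+o(1).
\]
If $4M_3\ne3\beta\sigma_H^3$ and $\eta$ is small, this stays away from $0$. Hence the two ratios cannot both tend to $1$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BCK} Brouste, A., Cai, C. and Kleptsyna, M. 2014. Asymptotic properties of the MLE for the autoregressive process coefficients under stationary Gaussian noise. Math. Methods Statist. 23: 103--115.
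\bibitem{CTL} Chen, Y., Tian, L. and Li, Y. 2020. Second moment estimator for an AR(1) model driven by a long memory Gaussian noise. arXiv:2008.12443.
\bibitem{Lu} Lu, Y. 2022. Moment estimator for an AR(1) model with non-zero mean driven by a long memory Gaussian noise. arXiv:2208.01927.
\bibitem{Tang} Tang, Z., Li, Y., Yang, H., Yi, H. and Chen, Y. 2025. Berry-Ess\'een bound for the moment estimation of the fractional Ornstein-Uhlenbeck model under fixed step size discrete observations. arXiv:2504.02482.
\bibitem{NV} Neufcourt, L. and Viens, F. 2016. A third-moment theorem and precise asymptotics for variations of stationary Gaussian sequences. arXiv:1603.00365.
\bibitem{EV} Es-Sebaiy, K. and Viens, F. 2016. Optimal rates for parameter estimation of stationary Gaussian processes. arXiv:1603.04542.
\bibitem{SS} Saulis, L. and Statulevi\v cius, V. A. 1991. Limit theorems for large deviations. Dordrecht: Kluwer.
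\bibitem{ST} Schulte, M. and Th\"ale, C. 2014. Cumulants on Wiener chaos: moderate deviations and the fourth moment theorem. arXiv:1410.7964.
\bibitem{BD} Bryc, W. and Dembo, A. 1997. Large deviations for quadratic functionals of Gaussian processes. J. Theoret. Probab. 10: 307--332.
\bibitem{BGL} Bercu, B., Gamboa, F. and Lavielle, M. 2000. Sharp large deviations for Gaussian quadratic forms with applications. ESAIM Probab. Stat. 4: 1--24.
\bibitem{BCS} Bercu, B., Coutin, L. and Savy, N. 2008. Sharp large deviations for the fractional Ornstein-Uhlenbeck process. arXiv:0810.4491.
\bibitem{VT} Veillette, M. S. and Taqqu, M. S. 2013. Properties and numerical evaluation of the Rosenblatt distribution. Bernoulli 19: 982--1005.
\bibitem{Daniels} Daniels, H. E. 1954. Saddlepoint approximations in statistics. Ann. Math. Statist. 25: 631--650.
\bibitem{Zol} Zolotarev, V. M. 1961. Concerning a certain probability problem. Theory Probab. Appl. 6: 201--204.
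\bibitem{BGT} Bingham, N. H., Goldie, C. M. and Teugels, J. L. 1987. Regular variation. Cambridge: Cambridge University Press.
\bibitem{RS} Reed, M. and Simon, B. 1978. Methods of modern mathematical physics IV. New York: Academic Press.
\bibitem{MNT} Merlev\`ede, F., Najim, J. and Tian, P. 2018. Unbounded largest eigenvalue of large sample covariance matrices: asymptotics, fluctuations and applications. arXiv:1802.01874.
\bibitem{LP} Lieberman, O. and Phillips, P. C. B. 2004. Error bounds and asymptotic expansions for Toeplitz product functionals of unbounded spectra. J. Time Ser. Anal. 25: 733--753.
\bibitem{LL} Lieb, E. H. and Loss, M. 2001. Analysis. 2nd ed. Providence: American Mathematical Society.
\end{thebibliography}
\end{document}
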